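# Exact limits of $L^1$-adaptation for low-complexity hierarchical Gaussian priors with bounded posteriors in binary classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In binary classification on $[0,1]^d$, hierarchical Besov-Laplace priors attain the minimax $L^1$-contraction rate simultaneously over the spatially inhomogeneous Besov spaces $B^\alpha_1$, $\alpha>d$. We determine how far this result extends to hierarchical Gaussian priors. We allow arbitrary covariance kernels and hyper-priors, assuming that the family of kernels has sub-polynomial entropy and that the posterior keeps the log-odds bounded. For any finite set of regularities above $d$, we characterize exactly the polynomial rates that such priors can attain together. Each minimax exponent is attainable on its own, but those at $\alpha_1<\alpha_2$ are jointly attainable if and only if $\alpha_2\ge2\alpha_1+d/2$. In particular, these priors adapt over no interval of regularities. Neither assumption can be dropped. For boundedness, we show this by constructing a finite mixture of Gaussian priors that adapts, up to a logarithmic factor, to every $\alpha\ge5d/4$.

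## 1 Introduction

Suppose that a binary label $Y$ is observed together with a covariate $X\in[0,1]^d$, and that the response function $p(x)=\Pr(Y=1|X=x)$ is to be recovered from $n$ independent pairs. A common Bayesian procedure models the log-odds by a Gaussian process and randomizes its length-scale, amplitude or regularity. For spatially homogeneous ground truths, this can yield nearly optimal rates without knowledge of the smoothness [25].

Functions with localized sharp features are better described by the Besov spaces $B^\alpha_1$. The Besov-Laplace priors of [20] are designed for this scale, and their contraction rates have been studied in [2, 3, 4, 17], among others. For classification, Dolmeta and Giordano [13] proved that a hierarchical Besov-Laplace posterior contracts in $L^1$-distance at the minimax rate $n^{-\alpha/(2\alpha+d)}$, for all $\alpha>d$ at once. They also stated the expectation that no Gaussian prior, however tuned or randomized, is optimal in that setting, even when $\alpha$ is known.

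The available lower bounds do not decide this question. Agapiou and Wang [4] showed that Gaussian priors in the white noise model are limited to the $L^2$-rates of linear estimators; see also [18]. The gap between linear and minimax rates [14] arises when the loss has a larger integrability index than the function space, which is not the case for $L^1$-loss over $B^\alpha_1$. Lower bounds for particular hierarchical Gaussian series priors, in quadratic or local losses, appear in [5, 23, 24]. Those in [1, 12] concern Laplace and related series priors. The general result of [19] limits the speed at which posterior tail mass can vanish when the loss differs from the metric of the experiment.

Here we identify an obstruction that concerns adaptation. We study hierarchical Gaussian priors whose kernels form a family of entropy $n^{o(1)}$ and whose posteriors keep the log-odds bounded. If such a prior has $L^1$-rates $n^{-r_1}$ on $B^{\alpha_1}_1$ and $n^{-r_2}$ on $B^{\alpha_2}_1$, with $d<\alpha_1\le\alpha_2$ and $0<r_1\le r_2$, we prove that
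$$
r_1\le\frac{\max\{\alpha_1,\alpha_2-d/2\}}{d}\,(1-2r_2).
$$
For finitely many regularities, and up to factors $n^{o(1)}$, there are no other constraints (Theorem 2.2). The lower bound holds for every hyper-prior and only assumes contraction at each fixed ground truth. It implies that the squared-exponential prior of [25], the benchmark in [13], is polynomially sub-optimal for every $\alpha>5d/2$.

The mechanism is as follows. An approximation with $N$ parameters may miss a spike in $B^{\alpha_2}_1$ of $L^1$-norm $N^{-\alpha_2/d}$, whose $L^2$-norm is $\sqrt N$ times larger. A Gaussian marginal likelihood responds to the $L^2$-norm. If the posterior moves to a rough model whenever it meets a diffuse signal of size $n^{-r_1}$, it must also do so for a spike with more energy. The rough model then spreads noise over the whole domain. The comparison of sparse and diffuse signals through a quadratic form goes back to [15]. We carry it out for a non-conjugate mixture posterior, with no assumption on prior mass.

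Our second result shows that boundedness is a real dividing line. We construct a mixture of $O(\log^2n)$ Gaussian priors that is minimax in $L^1$, up to a logarithmic factor, for all $\alpha\ge5d/4$ (Theorem 2.6). It gives up a small part of the covariate space, where the logistic likelihood turns Gaussian coefficients into Laplace-like ones. Thus the expectation in [13] fails at the level of polynomial rates, while its adaptive version holds under our two assumptions.

Section 2 describes the priors and states the results. Section 3 discusses their scope. All proofs are in Appendix A.

### 1.1 Main notation

We write $\|\cdot\|_q$ for the norm of $L^q([0,1]^d)$. Let $(\psi_l)_{l\ge1}$ be an orthonormal basis of boundary-corrected Daubechies wavelets, ordered by resolution and more regular than all ground truths considered. The space $B^\alpha_1$ consists of the functions $w=\sum_lw_l\psi_l$ with
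$$
\|w\|_{B^\alpha_1}:=\sum_{l\ge1}l^{\alpha/d-1/2}|w_l|<\infty .
$$
It is the classical space $B^\alpha_{11}$, and it embeds into the Hölder space $C^\beta$ for $0<\beta<\alpha-d$.

For $v\in\mathbb R^n$, $|v|_q$ is the $\ell^q$-norm and $|v|$ is the vector of absolute values. For a positive semi-definite matrix $A$, we set $|v|_A^2:=v^\top Av$. The symbols $\lesssim,\gtrsim,\simeq$ denote inequalities up to constants independent of $n$.

## 2 Hierarchical Gaussian priors for binary classification

The data $D^{(n)}=\{(Y_i,X_i)\}_{i=1}^n$ are independent, with
$$
X_i\sim\mu_X,\qquad Y_i|X_i\sim\text{Bernoulli}(p_w(X_i)),\qquad p_w:=H\circ w,\qquad H(u):=\frac{e^u}{1+e^u}.
$$
The density $\mu_X$ on $[0,1]^d$ is bounded and bounded away from zero. We denote by $E_{w_0}$ the expectation under the true log-odds $w_0$, and by $\Pi_n(\cdot|D^{(n)})$ the posterior arising from a prior $\Pi_n$ on $w$.

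### 2.1 The prior model

A *hierarchical Gaussian prior* draws $\theta$ from a distribution $\Sigma_n$ on a measurable space $\Theta_n$. It then draws $w$ from a centered Gaussian process with kernel $K_\theta$ and bounded measurable paths. All of these objects may depend on $n$.

The prior has *low complexity* if there is a sequence $\kappa_n=n^{o(1)}$ with the following property. For all $x_1,\dots,x_n\in[0,1]^d$, the set $\Theta_n$ can be partitioned into at most $e^{\kappa_n}$ measurable cells, on each of which every entry $K_\theta(x_i,x_j)$ varies by at most $n^{-7}$.

**Remark 2.1 (Examples).** This condition does not involve $\Sigma_n$. It holds for every mixture of $\exp(n^{o(1)})$ centered Gaussian processes. It also holds for $n^{o(1)}$ real hyper-parameters in a box of polynomial side length, if the kernel is Lipschitz in them with a polynomial constant. A further example is the prior of [25],
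$$
K_\theta(x,x')=e^{-\theta^2|x-x'|_2^2},\qquad\theta^d\sim\Gamma(1,1).\tag{1}
$$
Its entries are monotone in $\theta$ and lie in $[0,1]$, so $O(n^9)$ cells suffice.

We say that $\Pi_n$ *attains the exponent $r$ on $B^\alpha_1$* if, for every $w_0\in B^\alpha_1$ and every $r'<r$,
$$
E_{w_0}\Pi_n\big(\|p_w-p_{w_0}\|_1>n^{-r'}\,\big|\,D^{(n)}\big)\to0 .
$$
The minimax exponent is $\alpha/(2\alpha+d)$. We say that the posterior is *bounded on $B^\alpha_1$* if for every $w_0\in B^\alpha_1$ there is $B<\infty$ such that
$$
E_{w_0}\Pi_n\big(\|w\|_\infty>B\,\big|\,D^{(n)}\big)\to0 .
$$
This asks that posterior draws of $p$ stay away from $0$ and $1$, as the ground truth does. It is implied by consistency in supremum norm.

### 2.2 Attainable posterior contraction rates

**Theorem 2.2.** *Let $d<\alpha_1<\dots<\alpha_m$ and $0<r_1\le\dots\le r_m$. The following are equivalent.*

*(a) Some low-complexity hierarchical Gaussian prior, with posterior bounded on $B^{\alpha_1}_1$, attains the exponent $r_j$ on $B^{\alpha_j}_1$ for every $j$.*

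*(b) For all $1\le i\le j\le m$,*
$$
r_i\le\frac{\max\{\alpha_i,\alpha_j-d/2\}}{d}\,(1-2r_j).\tag{2}
$$

*When (b) holds, the prior can be taken to be a mixture of $m$ finite-dimensional Gaussian priors.*

Ordering the exponents is no restriction, since the spaces are nested. For $i=j$, (2) is the minimax bound. The inequalities with $i<j$ give the price of adaptation. For instance, when $d=1$, attaining the minimax exponent $3/7$ on $B^3_1$ limits the exponent on $B^2_1$ to $5/14$, instead of $2/5$.

**Corollary 2.3.** *Within the class of priors in Theorem 2.2, the minimax exponents at $\alpha_1,\dots,\alpha_m$ are jointly attainable if and only if*
$$
\alpha_{j+1}\ge2\alpha_j+d/2,\qquad j=1,\dots,m-1 .
$$
*In particular, no prior in this class attains them over a non-trivial interval of regularities.*

The next result verifies boundedness for both procedures compared in [13]. Set
$$
N_\alpha:=n^{d/(2\alpha+d)},\qquad\gamma_{l,\alpha}:=N_\alpha^{-1}l^{1/2-\alpha/d}=n^{-1/2}(N_\alpha/l)^{\alpha/d-1/2}.\tag{3}
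$$
The hierarchical Besov-Laplace prior of [13] is the law of $\sum_l\gamma_{l,\alpha}u_l\psi_l$. The $u_l$ are independent with density proportional to $e^{-|u|/2}$, and $\alpha$ has density proportional to $e^{-N_\alpha}$ on $(d,\log n]$.

**Proposition 2.4.** *The hierarchical Besov-Laplace posterior is bounded on $B^\alpha_1$ for every $\alpha>d$. The posterior arising from (1) is bounded on $B^\alpha_1$ for every $\alpha>3d/2$.*

**Corollary 2.5.** *For every $\alpha>5d/2$, there are a fixed $w_0\in B^\alpha_1$ and $r<\alpha/(2\alpha+d)$ such that the posterior arising from (1) does not contract around $p_{w_0}$ in $L^1$-distance at rate $n^{-r}$.*

The Laplace distribution is a scale mixture of centered normal distributions. The Besov-Laplace prior is therefore itself a hierarchical Gaussian prior, with one variance for each coefficient. By [13, Theorem 2.3] and Proposition 2.4, the complexity assumption cannot be removed from Theorem 2.2.

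### 2.3 Adaptation without boundedness

Let $L:=\lfloor\sqrt n\rfloor$. For large $n$, choose disjoint boxes $I_1,\dots,I_L\subset[0,1]^d$, each of volume $n^{-1}\log^2n$, and call their union $I$. Draw $\alpha$ from the grid $\{5d/4+k/\log n:0\le k\le\log^2n\}$ with probabilities proportional to $e^{-N_\alpha}$. Independently draw $u_1,\dots,u_L$ i.i.d. $N(0,n^2)$, and set
$$
w(x):=\begin{cases}u_l,&x\in I_l,\\ \sum_{l\le L}\gamma_{l,\alpha}u_l\psi_l(x),&x\notin I.\end{cases}\tag{4}
$$
This is a mixture of $O(\log^2n)$ centered Gaussian processes, so it has low complexity.

**Theorem 2.6.** *Let $\Pi_n$ be the law of (4). For every $\alpha_0\ge5d/4$ and $w_0\in B^{\alpha_0}_1$, and for $M$ large enough,*
$$
E_{w_0}\Pi_n\Big(\|p_w-p_{w_0}\|_1>Mn^{-\frac{\alpha_0}{2\alpha_0+d}}(\log n)^{5/2}\,\Big|\,D^{(n)}\Big)\to0 .
$$

The box $I_l$ receives labels of both kinds, so their likelihood decays exponentially in $|u_l|$. It acts as a Laplace-type prior for the remaining observations, at an $L^1$-cost of at most $n^{-1/2}\log^2n$. Encoding a prior by binomial pseudo-observations is a classical device [7]; here a small part of the actual sample plays that role. By Corollary 2.3, this posterior cannot be bounded on any $B^\alpha_1$ with $\alpha\ge5d/4$.

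## 3 Discussion

In $L^1$-distance, and at the level of exponents, the advantage of Besov-Laplace priors over the Gaussian priors of Theorem 2.2 lies entirely in adaptation. The loss cannot be repaired by changing the hyper-prior or adding a few hyper-parameters. The proof shows that any given violation of (2) remains impossible when $\kappa_n\le n^\kappa$, for some $\kappa>0$ depending on the violation.

Theorem 2.2 does not resolve logarithmic factors, and its constructive part treats finitely many regularities. Its lower bound concerns the full posterior, so the corresponding question for posterior means is left open. We do not know whether the thresholds $5d/2$ and $5d/4$ in Corollary 2.5 and Theorem 2.6 can be lowered to $d$.

## A Proofs

### A.1 Proof of Theorem 2.2: necessity

For $B\in(0,\infty]$, define
$$
\Phi_n(w_0;r,B):=E_{w_0}\Pi_n\big(\|p_w-p_{w_0}\|_1>n^{-r}\text{ or }\|w\|_\infty>B\,\big|\,D^{(n)}\big).
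$$
The main step is a local lower bound around an arbitrary center.

**Proposition A.1.** *For each $B<\infty$ there is $\delta(B)>0$, depending only on $B,d,\mu_X$, with the following property. Let $\Pi_n$ be a low-complexity hierarchical Gaussian prior. Let $d<\alpha_1\le\alpha_2$ and $0<r_1\le r_2<1/2$ satisfy*
$$
r_1>\beta(1-2r_2),\qquad\beta:=\max\{\alpha_1/d,\ \alpha_2/d-1/2\}.
$$
*Then, for every $w_*\in B^{\alpha_2}_1$, every $\rho>0$ and all large $n$,*
$$
\max_{i=1,2}\ \sup\big\{\Phi_n(w_0;r_i,B):\|w_0-w_*\|_{B^{\alpha_i}_1}\le\rho\big\}>\delta(B).
$$

We first deduce that (a) implies (b). Suppose that (a) holds and that (2) fails for some pair $i\le j$, which we relabel as $1,2$. Decrease both exponents strictly, in such a way that the hypotheses of Proposition A.1 hold. Contraction then takes place at the rates $n^{-r_1}$ and $n^{-r_2}$ themselves.

By Fatou's lemma, $\Phi_n(\cdot;r,B)$ is lower semi-continuous in supremum norm. Hence the sets
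$$
\{w_0\in B^{\alpha_1}_1:\Phi_n(w_0;r_1,B)\le\delta(B)/2\text{ for all }n\ge n_0\},\qquad B,n_0\in\mathbb N,
$$
are closed, and they cover $B^{\alpha_1}_1$. By Baire's theorem, one of them contains an open ball $\mathcal U$. Fix the corresponding $B$.

Finite wavelet sums are dense, so $\mathcal U\cap B^{\alpha_2}_1$ is non-empty and open in $B^{\alpha_2}_1$. A second application of Baire's theorem gives a $B^{\alpha_2}_1$-ball inside it on which $\Phi_n(\cdot;r_2,\infty)\le\delta(B)/2$ for all $n\ge n_1$. On this ball, $\Phi_n(\cdot;r_2,B)\le\delta(B)$ for large $n$. Its center $w_*$ contradicts Proposition A.1.

**Proof of Proposition A.1.** Suppose that the maximum is at most $\delta$ along a subsequence, to which all limits below refer. We choose $\delta$ at the end.

*Step 0: a surrogate posterior.* We make the likelihood strongly log-concave outside the region where the posterior concentrates, in the spirit of [22]. Let $\Lambda(u):=\log(1+e^u)$ and $c:=\Lambda''(B)$. Let $\Psi$ agree with $\Lambda$ on $[-B,B]$ and satisfy $\Psi''(u)=\Lambda''(\min\{|u|,B\})$. Then $\Psi\ge\Lambda$ and $c\le\Psi''\le1$.

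Given the design, identify functions with their vectors of values at $X_1,\dots,X_n$. Let $C_\theta:=(K_\theta(X_i,X_j))_{i,j}$, and for $y\in\mathbb R^n$ define
$$
F_\theta(y):=\log\int e^{\langle y,v\rangle-\sum_i\Psi(v_i)}\,dN(0,C_\theta)(v),\qquad G_\theta:=\nabla F_\theta,
$$
$$
A_\theta:=C_\theta(\mathrm{Id}+C_\theta)^{-1},\qquad\sigma_\theta:=\big((A_\theta)_{ii}^{1/2}\big)_{i\le n}.
$$
Let $\mu_{\theta,y}$ be the probability measure obtained by normalizing the measure in the integral. Given labels $y$, the *surrogate posterior* draws $\theta$ from the law proportional to $e^{F_\theta(y)}d\Sigma_n(\theta)$, and then $v$ from $\mu_{\theta,y}$. Its properties are collected in Lemmas A.2 and A.3.

*Step 1: two coupled experiments.* Choose $\nu$ and $\zeta>0$ such that
$$
1-2r_2+4\zeta<\nu,\qquad\beta\nu+4\zeta<r_1 .
$$
In particular, $4\zeta<\nu<1/2$. Let $N\simeq n^\nu$ be a power of $2^d$ and $s\simeq n^\zeta$ a power of $2$. Set
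$$
\varepsilon_i:=n^{-r_i}\log n,\qquad a:=n^{-r_1+2\zeta},\qquad h:=as\sqrt N,\qquad b:=hs/N,
$$
$$
\mathcal E:=nh^2/N=s^2na^2,\qquad t:=\lceil2\kappa_n+\log n\rceil .
$$
Here $a$ is the amplitude of a diffuse signal, while $h$ and $\mathcal E$ are the height and energy of a spike. These choices give
$$
\varepsilon_2\le\varepsilon_1=o(a/s),\quad b=o(a),\quad h\to0,\quad s^3n\varepsilon_2^2=o(N),\quad t=o\big(\min\{s,N/s,na^2/s\}\big).\tag{A.1}
$$

Partition $[0,1]^d$ into congruent cubes $Q_1,\dots,Q_N$. Let $\phi_l$ be the copy, rescaled to $Q_l$, of a fixed non-zero $\phi\in C_c^\infty((0,1)^d)$ with $0\le\phi\le1$. By scaling, $\|\phi_l\|_{B^\alpha_1}\lesssim N^{\alpha/d-1}$. Split the indices into groups $\mathcal G_1,\dots,\mathcal G_s$ of size $N/s$.

Draw independently $L_j$ uniformly from $\mathcal G_j$, an index $J$ uniformly from $\{1,\dots,s\}$, and uniform signs $\tau_1,\dots,\tau_N$. The smooth and the rough ground truths are
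$$
w^S:=w_*+h\sum_{j\le s}\phi_{L_j},\qquad w^R:=w_*+h\sum_{j\ne J}\phi_{L_j}+a\sum_{l\in\mathcal G_J}\tau_l\phi_l .
$$
Both $\|w^S-w_*\|_{B^{\alpha_2}_1}$ and $\|w^R-w_*\|_{B^{\alpha_1}_1}$ are $O(as^2N^\beta)=o(1)$. Our supposition thus applies to $w^S$ with $r_2$ and to $w^R$ with $r_1$.

Take independent uniform variables $U_i$ on $[0,1]$, and define labels by $Y(w)_i:=1\{U_i\le p_w(X_i)\}$. Put
$$
y^0:=Y(w_*),\qquad\eta_j:=Y(w_*+h\phi_{L_j})-y^0,\qquad\xi:=Y\Big(w_*+a\sum_{l\in\mathcal G_J}\tau_l\phi_l\Big)-y^0 .
$$
With $y^-:=y^0+\sum_{j\ne J}\eta_j$, the two label vectors are
$$
y^S:=Y(w^S)=y^-+\eta_J,\qquad y^R:=Y(w^R)=y^-+\xi .
$$
Given all these variables, draw $\theta_R$ and $\theta_S$ independently from the surrogate posteriors at $y^R$ and $y^S$.

There are constants $0<c_0\le C_0$, depending only on $\mu_X$ and $\phi$, such that with probability tending to one
$$
\sum_i\phi_l(X_i)\ge c_0n/N,\qquad\#\{i:X_i\in Q_l\}\le C_0n/N\qquad\text{for all }l.\tag{A.2}
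$$
For large $n$ we can therefore *fix a design* that satisfies (A.2) and for which the conditional failure probabilities in Lemma A.3, for the two experiments, sum to at most $9\delta$. All probabilities are now conditional on this design.

Choose one representative from each of the at most $e^{\kappa_n}$ cells of $\Theta_n$. The index $k$ will range over these representatives. As subscripts of $G,A,\sigma$, the letters $R$ and $S$ denote the representatives of $\theta_R$ and $\theta_S$. By Lemma A.2(ii), the events
$$
\mathcal A_R:=\{|G_R(y^R)-w^R|_1+|\sigma_R|_1\le n\varepsilon_1\},\qquad\mathcal A_S:=\{|G_S(y^S)-w^S|_1+|\sigma_S|_1\le n\varepsilon_2\}
$$
satisfy $\Pr(\mathcal A_R^c)+\Pr(\mathcal A_S^c)\le9\delta$. Let
$$
e_R:=|G_R(y^R)-w_*|,\qquad e_S:=|G_S(y^S)-w_*| .
$$
On the respective events, both vectors have $\ell^1$-norm $O(n(\varepsilon_1+b+a))=O(na)$.

*Step 2: comparing marginal likelihoods.* Given the labels, the variable
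$$
\exp\{F_{\theta_R}(y^S)-F_{\theta_R}(y^R)\}\cdot\exp\{F_{\theta_S}(y^R)-F_{\theta_S}(y^S)\}
$$
has mean one. Indeed, the factors are independent, and their means are reciprocal ratios of surrogate marginal likelihoods. The variable is thus at most $n$ with probability at least $1-1/n$.

Put $\Delta:=y^S-y^R=\eta_J-\xi$. By Lemma A.2(i),
$$
F_{\theta_R}(y^S)-F_{\theta_R}(y^R)\ge\langle G_{\theta_R}(y^R),\Delta\rangle+\tfrac12|\Delta|^2_{A_{\theta_R}},\qquad F_{\theta_S}(y^R)-F_{\theta_S}(y^S)\ge-\langle G_{\theta_S}(y^S),\Delta\rangle .
$$
Passing to representatives changes these bounds by $o(1)$, since $|\Delta|_2\le\sqrt n$. With probability tending to one, therefore,
$$
\tfrac12|\Delta|^2_{A_R}\le\langle e_R+e_S,\ \eta_J+|\xi|\rangle+2\log n.\tag{A.3}
$$

*Step 3: three of the four cross terms.* Let $\mathcal H_R$ be the $\sigma$-field generated by $J,\tau,(L_j)_{j\ne J},y^R,\theta_R$. Let $\mathcal H_S$ be generated by $J,\tau,(L_j)_{j\le s},y^S,\theta_S$. Given either one, each $U_i$ is uniform on an interval whose length is bounded below. The event $\{\xi_i\ne0\}$ requires $U_i$ to lie in a specified interval of length at most $a$, so it has conditional probability $O(a)$.

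Given $\mathcal H_R$, the location $L_J$ is uniform on $\mathcal G_J$ and independent of $(U_i)$. Hence $\Pr(\eta_{J,i}=1|\mathcal H_R)\lesssim hs/N=b$. The pair $(e_R,\mathcal A_R)$ is $\mathcal H_R$-measurable, and $(e_S,\mathcal A_S)$ is $\mathcal H_S$-measurable. Markov's inequality then gives, on $\mathcal A_R\cap\mathcal A_S$,
$$
\langle e_R,|\xi|\rangle+\langle e_S,|\xi|\rangle+\langle e_R,\eta_J\rangle=O_P(na^2)=o_P(\mathcal E).\tag{A.4}
$$

*Step 4: the component selected at $y^S$ ignores most spikes.* Given $y^0$, the vectors $\eta_1,\dots,\eta_s$ are independent. There is a constant $C$ such that $\sum_j\Pr(\eta_{j,i}=1|y^0)\le Cb$ for all $i$. We use twice the following fact: among independent events whose probabilities sum to at most $1/2$, at least $t$ occur with probability at most $2^{-t}$.

Fix $k$ with $|\sigma_k|_1\le n\varepsilon_2$, and put $\lambda:=2Cbn\varepsilon_2$. Call $j$ *heavy* if $\langle\sigma_k,\eta_j\rangle>\lambda$, and *light* otherwise. The probabilities of being heavy sum to at most $1/2$. So there are fewer than $t$ heavy indices, except with probability $2^{-t}$. Define
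$$
e:=|G_k(y^S)-w_*|,\qquad\tilde e:=\Big|G_k\Big(y^0+\sum_{j\text{ heavy}}\eta_j\Big)-w_*\Big| .
$$
By (A.12), $|e-\tilde e|\le c^{-1}s\lambda\sigma_k$ coordinatewise.

Now condition also on the set of heavy indices and on the heavy vectors. This fixes $\tilde e$. The light vectors remain independent, and the probabilities of the events $\{\eta_{j,i}=1\}$ at most double. Except with probability $2^{-t}$, fewer than $t$ light indices satisfy $\langle\tilde e,\eta_j\rangle>4Cb|\tilde e|_1$. For every other light index,
$$
\langle e,\eta_j\rangle\le4Cb|\tilde e|_1+c^{-1}s\lambda^2\lesssim b|e|_1+s(bn\varepsilon_2)^2 .
$$

Since $e^{\kappa_n}2^{-t}\to0$, these conclusions hold for all such $k$ simultaneously, with probability tending to one. On $\mathcal A_S$ they apply to the representative of $\theta_S$. The index $J$ is independent of $(y^0,\eta_1,\dots,\eta_s,\theta_S)$, so it is exceptional with probability at most $2t/s+o(1)\to0$. Thus, on $\mathcal A_S$,
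$$
\langle e_S,\eta_J\rangle=O_P\big(nab+\mathcal E\,s^3n\varepsilon_2^2/N\big)=o_P(\mathcal E).
$$
Together with (A.3) and (A.4), this proves that
$$
|\Delta|^2_{A_R}=o_P(\mathcal E)\qquad\text{on }\mathcal A_R\cap\mathcal A_S.\tag{A.5}
$$

*Step 5: the component selected at $y^R$ responds on many cubes.* The signs $\tau$ are independent of $(J,y^-)$. Fix $k$ and $l\in\mathcal G_J$. By (A.2) and the triangle inequality, at least one of the two values of $\tau_l$ gives
$$
\sum_{i:X_i\in Q_l}|G_k(y^-)_i-w^R(X_i)|\ge c_0an/N .
$$
By Hoeffding's inequality, this occurs for at least a quarter of the $l\in\mathcal G_J$, except with probability $e^{-N/(8s)}$. A union bound over $k$ applies, by (A.1).

On $\mathcal A_R$ we have $|G_R(y^R)-w^R|_1=o(an/s)$. So, outside an event of vanishing probability, $G_R(y^R)$ and $G_R(y^-)$ are at $\ell^1$-distance at least $c_0an/(5s)$ on the at most $C_0n/s$ design points in the cubes of $\mathcal G_J$. The Cauchy-Schwarz inequality and (A.12) yield
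$$
|\xi|_{A_R}\ge c_1a\sqrt{n/s},\qquad c_1:=\frac{c\,c_0}{5\sqrt{C_0}}.\tag{A.6}
$$

We next bound $|\xi|_{A_R}$ from above. We use the convex concentration inequality [10, Theorem 6.10]: a convex $K$-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by more than $K\sqrt{8t}$ with probability at most $e^{-t}$. The map $|\cdot|_{A_k}$ is convex and $1$-Lipschitz. Put
$$
\chi_l:=H'(w_*)\phi_l\in\mathbb R^n,\qquad T_k:=\sum_{l\in\mathcal G_J}|\chi_l|^2_{A_k}.
$$
The $\chi_l$ have disjoint supports, and $|\chi_l|_2^2\le C_0n/N$.

Given $(J,\tau)$, the coordinates of $\xi$ are independent, with variances at most $a$. Their mean vector is within Euclidean distance $O(a^2\sqrt{n/s})$ of $a\sum_{l\in\mathcal G_J}\tau_l\chi_l$. Apply the concentration inequality first to the centered vector $\xi$, and then to the signs. With probability tending to one, for all $k$,
$$
|\xi|_{A_k}\le a\sqrt{T_k}+\sqrt{a\operatorname{tr}A_k}+O\big(\sqrt t+a\sqrt{tn/N}+a^2\sqrt{n/s}\big).
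$$
On $\mathcal A_R$ we have $\operatorname{tr}A_R\le|\sigma_R|_1\le n\varepsilon_1$. By (A.1), it follows that
$$
|\xi|_{A_R}\le a\sqrt{T_R}+o\big(a\sqrt{n/s}\big)=o(\sqrt{\mathcal E}).\tag{A.7}
$$

Comparing (A.6) and (A.7) gives $T_R\ge c_1^2n/(2s)$. Each of the $N/s$ summands of $T_R$ is at most $C_0n/N$. Hence a fraction at least $c_2:=c_1^2/(4C_0)<1$ of the indices $l\in\mathcal G_J$ satisfy
$$
|\chi_l|^2_{A_R}\ge c_1^2n/(4N).\tag{A.8}
$$
This set of indices is $\mathcal H_R$-measurable, and $L_J$ is conditionally uniform. So $\mathcal A_R\cap\mathcal A_S$ occurs, and $L_J$ satisfies (A.8), with probability at least $c_2-9\delta-o(1)$.

*Step 6: conclusion.* Given $(J,L_J)$, the coordinates of $\eta_J$ are independent, vanish outside $Q_{L_J}$, and have variances at most $h$. As in Step 5, with probability tending to one, for all $k$,
$$
|\eta_J-h\chi_{L_J}|_{A_k}\le\Big(h\sum_{i:X_i\in Q_{L_J}}(A_k)_{ii}\Big)^{1/2}+O\big(\sqrt t+h^2\sqrt{n/N}\big).
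$$
For $A_k=A_R$, the expression under the square root has $\mathcal H_R$-conditional mean at most $b\operatorname{tr}A_R$, which is at most $nb\varepsilon_1$ on $\mathcal A_R$. The right-hand side is therefore $o_P(\sqrt{\mathcal E})$ on $\mathcal A_R$.

By (A.7) and (A.8), on the event found at the end of Step 5,
$$
|\Delta|_{A_R}\ge h|\chi_{L_J}|_{A_R}-o_P(\sqrt{\mathcal E})\ge(c_1/2-o_P(1))\sqrt{\mathcal E}.
$$
For $\delta=\delta(B):=c_2/10$, that event has probability bounded away from zero. This contradicts (A.5). ∎

### A.2 Proof of Theorem 2.2: sufficiency

Assume (2). The case $i=j$ gives $r_j\le\alpha_j/(2\alpha_j+d)$. Define
$$
\nu_j:=\min\Big\{1-2r_j,\ \frac d{2\alpha_1+d}\Big\},\qquad x_j:=\max\Big\{\nu_j,\ 1-\nu_j\Big(\frac{2\alpha_j}d-1\Big)\Big\}.
$$
The $\nu_j$ are non-increasing, and
$$
\frac d{2\alpha_j+d}\le\nu_j<\frac13,\qquad\frac{\alpha_j\nu_j}d\ge r_j,\qquad x_j<\frac23.\tag{A.9}
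$$

Let $N_j$ be the smallest power of $2^d$ that is at least $n^{\nu_j}$. Let $\mathcal V_j$ be the space of piecewise polynomials of degree at most $\lfloor\alpha_m\rfloor$ on the partition into $N_j$ congruent cubes. Then $\mathcal V_1\supseteq\dots\supseteq\mathcal V_m$.

The prior selects $j$ with probability proportional to $e^{-\pi_j}$, where
$$
\pi_m:=0,\qquad\pi_j:=(\log n)^{2(m-j)}\max_{k>j}n^{x_k}\quad(j<m).
$$
It then draws $w$ from the standard Gaussian measure $\Gamma_j$ on $(\mathcal V_j,\|\cdot\|_2)$. Exponential model weights are standard [21]. The point of this choice is that $\pi_j$ exceeds the energy of the spikes left unresolved by the smaller models.

Fix $j$ and $w_0\in B^{\alpha_j}_1$. Let $w_k^*\in\mathcal V_k$ be the projection from Lemma A.4, and let $\ell_n$ be the log-likelihood. Let $k_*\ge j$ be the largest index with $\alpha_j\nu_{k_*}/d\ge r_j$. We treat three ranges of models.

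*Models $k<j$.* By Markov's inequality, $\int e^{\ell_n(w)-\ell_n(w_0)}d\Gamma_k\le n$ with probability tending to one. By Lemma A.4, the same integral under $\Gamma_j$ is at least $\exp(-Cn^{x_j}\log n)$. Since $\pi_k\ge\max\{\pi_j,n^{x_j}\}\log^2n$, model $k$ has vanishing posterior probability.

*Models $j\le k\le k_*$.* By Lemma A.4, the posterior within model $k$ concentrates on
$$
\|w-w_k^*\|_2\le\sqrt{N_k/n}\,\log n\lesssim n^{-r_j}\log n .
$$
Moreover, $\|w_k^*-w_0\|_1\lesssim N_k^{-\alpha_j/d}\le n^{-r_j}$.

*Models $k>k_*$.* Here $\alpha_j\nu_k/d<r_j$. Thus $\nu_k<\nu_j$, which forces $\nu_k=1-2r_k$. Inequality (2) for the pair $(j,k)$ then gives $(\alpha_k/d-1/2)\nu_k\ge r_j$. Consequently $x_k\le1-2r_j$ for all $k>k_*$, and
$$
\delta_n:=\sqrt{(\pi_{k_*}+N_{k_*})/n}\,\log n\lesssim n^{-r_j}(\log n)^m .
$$
By (A.9), $\delta_n^2N_{k_*}\to0$. Since $\mathcal V_k\subseteq\mathcal V_{k_*}$, we can apply Lemma A.4 in $\mathcal V_{k_*}$. With probability tending to one, the posterior probability of selecting $k>k_*$ and drawing $w$ with $\|w-w_{k_*}^*\|_2\ge\delta_n$ is at most
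$$
m\exp\{-c'n\delta_n^2+\pi_{k_*}+CN_{k_*}\log n\}\to0 .
$$

As $H$ is Lipschitz, the posterior contracts in $L^1$ at rate $n^{-r_j}(\log n)^m$. Finally, $\|v\|_\infty\lesssim\sqrt{N_k}\|v\|_2$ on $\mathcal V_k$. The same bounds therefore give consistency in supremum norm, and hence boundedness. ∎

### A.3 Proofs of Proposition 2.4 and the corollaries

We use the following consequences of [16, Lemma 2.8, Theorems 8.9 and 8.20]. Suppose that $\Pi_n(\|w-w_0\|_2\le\varepsilon_n)\ge e^{-n\varepsilon_n^2}$, where $\varepsilon_n\to0$ and $n\varepsilon_n^2\to\infty$.

* **(G1)** Sets of prior mass at most $e^{-\omega_n}$, with $\omega_n/(n\varepsilon_n^2)\to\infty$, have vanishing posterior mass.
* **(G2)** Suppose that the complement of such a set is covered by $e^{n\bar\varepsilon_n^2}$ balls of $L^1$-radius $\bar\varepsilon_n\ge\varepsilon_n$. Then $p_w$ contracts around $p_{w_0}$ in $L^1(\mu_X)$ at a constant multiple of $\bar\varepsilon_n$.

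These statements need only an upper bound on $\mu_X$. The underlying testing and evidence bounds are uniform over priors and covariate laws that satisfy the hypotheses with the same constants.

**Proof of Proposition 2.4.** Both cases rest on one observation. Suppose that $|w-v|\le C$ on a set $Q$, and that $|v|\ge\frac12\sup_Q|v|$ on a subset of $Q$ of volume at least $\omega$. If $\sup_Q|w|>B$, with $B$ large in terms of $C$ and $\|w_0\|_\infty$, then $|p_w-p_{w_0}|$ is bounded below on that subset. Hence
$$
\|p_w-p_{w_0}\|_1\ge\|p_w-p_{w_0}\|_2^2\gtrsim\omega.\tag{A.10}
$$

*The Besov-Laplace prior.* Let $w_0\in B^{\alpha_0}_1$, fix $\alpha'\in(d,\alpha_0)$, and put $N':=N_{\alpha'}=o(n^{1/3})$. By [13, Lemma A.1 and Theorem 2.3], the prior mass condition and $L^1$-contraction hold with $\varepsilon_n\simeq n^{-\alpha_0/(2\alpha_0+d)}=o(1/N')$.

Outside a set of prior mass $O(e^{-N'/2})$, we have $\alpha\ge\alpha'$ and $|u_l|\le N'+4\log l$ for all $l$. That set is negligible by (G1). On its complement, (3) and the localization of the wavelets give
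$$
\Big\|\sum_{l>N'}\gamma_{l,\alpha}u_l\psi_l\Big\|_\infty\lesssim\sqrt{\frac{N'}n}\sum_{j:\,2^{jd}\gtrsim N'}\Big(\frac{N'}{2^{jd}}\Big)^{\alpha'/d-1}(N'+j)\lesssim\frac{(N')^{3/2}}{\sqrt n}\to0 .
$$
The sum $v$ of the remaining terms satisfies Bernstein's inequality $\|\nabla v\|_\infty\lesssim(N')^{1/d}\|v\|_\infty$. So $\|w\|_\infty>B$ implies (A.10) with $\omega\simeq1/N'$. This event has vanishing posterior probability.

*The prior (1).* If $w_0\in B^{\alpha_0}_1$ with $\alpha_0>3d/2$, then $w_0\in C^\beta$ for some $\beta>d/2$. By [25, Sections 2 and 3], the prior mass condition and $L^2$-contraction hold at the rate $n^{-\beta/(2\beta+d)}$, up to logarithmic factors. Fix $r\in(1/4,\beta/(2\beta+d))$ and an integer $q$ with $d/q<4r-1$.

Write $w(x)=Z(\theta x)$, with $Z$ the process of unit length-scale. By (G1), we may assume that $\theta^d\le n^{1-2r}$. We may also assume that all derivatives of $Z$ of order $q$ are bounded by $n$ on $[0,n]^d$. Indeed, Gaussian concentration and a union bound over unit cubes show that this fails with prior probability at most $e^{-c'n^2}$.

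By Taylor's theorem, $w$ is then within $O(1)$ of a polynomial of degree less than $q$ on each cube of side $n^{-(1-2r)/d-1/q}$. By Markov's inequality for polynomials, $\|w\|_\infty>B$ implies (A.10) with $\omega\simeq n^{-(1-2r)-d/q}$. This is of larger order than $n^{-2r}$, so the event has vanishing posterior probability. ∎

**Proof of Corollary 2.3.** For the minimax exponents and $i<j$, (2) reads
$$
\frac{\alpha_i}{2\alpha_i+d}\le\frac{\max\{\alpha_i,\alpha_j-d/2\}}{2\alpha_j+d}.
$$
This is equivalent to $\alpha_j\ge2\alpha_i+d/2$. ∎

**Proof of Corollary 2.5.** Take $\alpha_2=\alpha$ and $\alpha_1=\alpha-d/2>2d$. The posterior is bounded on $B^{\alpha_1}_1$ by Proposition 2.4. By [25] and the Hölder embedding, it attains $r_1=(\alpha-3d/2)/(2\alpha-2d)$ on that space. If it also attained $r_2=\alpha/(2\alpha+d)$ on $B^\alpha_1$, then (2) would give
$$
(\alpha-3d/2)(2\alpha+d)\le(\alpha-d/2)(2\alpha-2d),
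$$
that is, $\alpha\le5d/2$. ∎

### A.4 Proof of Theorem 2.6

We update the prior first with the observations in $I$, and then with the rest. Put $\lambda:=\log^2n$, $N:=N_{\alpha_0}$ and $\varepsilon:=\sqrt{N/n}=n^{-\alpha_0/(2\alpha_0+d)}$.

*The intermediate prior.* Let $a_l$ and $b_l$ be the numbers of ones and zeros observed in $I_l$. By Chernoff's inequality, $a_l\simeq b_l\simeq\lambda$ uniformly in $l$, with probability tending to one. Condition on observations in $I$ with this property.

Their likelihood does not involve $\alpha$. After the first update, $\alpha$ thus keeps its prior law. The $u_l$ are independent of $\alpha$ and of each other, with densities
$$
q_l(u)\propto H(u)^{a_l}H(-u)^{b_l}e^{-u^2/(2n^2)} .
$$
The product of the first two factors lies between $e^{-C\lambda(1+|u|)}$ and $e^{-c'\lambda|u|}$. So the normalizing constant lies between $e^{-C'\lambda}$ and $1$, and
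$$
\int e^{|u|}q_l(u)\,du\le C_1,\qquad q_l(u)\ge e^{-C_1\lambda(1+|u|)}\quad\text{for }|u|\le n.\tag{A.11}
$$

The remaining $n(1-o(1))$ observations are conditionally i.i.d., with covariate law $\mu_X(\cdot|I^c)$. Their likelihood depends only on $v:=\sum_{l\le L}\gamma_{l,\alpha}u_l\psi_l$. We verify the hypotheses of (G2) for the law of $v$.

*Prior mass.* Choose a grid point $\alpha\in[\alpha_0-1/\log n,\alpha_0]$. Then $N_\alpha\simeq N$, and this point has probability at least $e^{-CN}$. Put $u_l^0:=w_{0,l}/\gamma_{l,\alpha}$. Since $\sum_{l\le L}|u^0_l|\le N_\alpha\|w_0\|_{B^{\alpha_0}_1}\lesssim N$, the set
$$
\mathcal S:=\{l\le L:l\le N\text{ or }|u_l^0|>1\}
$$
has $O(N)$ elements. By (A.11), the event that $|u_l-u_l^0|\le1/n$ for all $l\in\mathcal S$ has probability at least $e^{-C\lambda N}$. For the other coefficients,
$$
E\sum_{l\le L,\,l\notin\mathcal S}\gamma_{l,\alpha}^2(u_l-u_l^0)^2\lesssim\sum_{l>N}\gamma_{l,\alpha}^2\lesssim\varepsilon^2 .
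$$
The coefficients of $w_0$ beyond $L$ have $\ell^2$-norm $O(L^{1/2-\alpha_0/d})$. This is $O(\varepsilon)$, because $\alpha_0/(2d)-1/4\ge\alpha_0/(2\alpha_0+d)$ for $\alpha_0\ge5d/4$. By independence and Markov's inequality,
$$
\Pr(\|v-w_0\|_2\le C\varepsilon)\ge e^{-C\lambda N}.
$$
So the prior mass condition holds with $n\varepsilon_n^2\simeq\lambda N$.

*Sieve.* Let $N':=\lceil\lambda^2N\rceil$. The normalizing constant of the hyper-prior is bounded below, since $N_\alpha=O(1)$ at the last grid point. Hence $\Pr(N_\alpha>N')\lesssim\lambda e^{-N'}$.

If $N_\alpha\le N'$, then (3) and $\|\psi_l\|_1\lesssim l^{-1/2}$ give
$$
\Big\|\sum_{N'<l\le L}\gamma_{l,\alpha}u_l\psi_l\Big\|_1\lesssim\frac1{\sqrt{nN'}}\sum_{N'<l\le L}\Big(\frac{N'}l\Big)^{5/4}|u_l| .
$$
The weights in the last sum are at most one and add up to at most $4N'$. By (A.11) and Jensen's inequality, the exponential of that sum has mean at most $C_1^{4N'}$. The sum is therefore $O(N')$, except with probability $e^{-N'}$. Also, $\max_l|u_l|\le n$, except with probability $C_1Le^{-n}$.

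Thus, outside a set of mass at most $e^{-N'/2}$, the function $v$ is within $L^1$-distance $O(\sqrt{N'/n})$ of
$$
\Big\{\sum_{l\le N'}v_l\psi_l:\max_l|v_l|\le n\Big\}.
$$
At that scale, this set has log-covering number $O(N'\log n)$. So (G2) applies, uniformly over the conditioning, with
$$
\bar\varepsilon_n\simeq\sqrt{N'\log n/n}\simeq\varepsilon(\log n)^{5/2}.
$$
This controls the error on $I^c$. The error on $I$ is at most its volume, which is at most $n^{-1/2}\log^2n=o(\varepsilon)$. ∎

### A.5 Auxiliary results

The first two lemmas use the notation of Step 0 in Section A.1.

**Lemma A.2.** *(i) For all $\theta$ and $y\in\mathbb R^n$, the measure $\mu_{\theta,y}$ is log-concave, with mean $G_\theta(y)$ and covariance $\nabla^2F_\theta(y)$, and*
$$
A_\theta\preceq\nabla^2F_\theta(y)\preceq c^{-1}A_\theta .
$$
*Consequently, for all $y,y'$,*
$$
|G_\theta(y)-G_\theta(y')|_2\le c^{-1}|y-y'|_{A_\theta},\qquad|G_\theta(y)-G_\theta(y')|\le c^{-1}\langle\sigma_\theta,|y-y'|\rangle\,\sigma_\theta,\tag{A.12}
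$$
*where the second inequality is coordinatewise.*

*(ii) If $\theta,\theta'$ lie in the same cell and $y\in\{0,1\}^n$, then*
$$
\|A_\theta-A_{\theta'}\|_{\rm op}\le n^{-6},\qquad|\sigma_\theta-\sigma_{\theta'}|_1\le n^{-2},\qquad|G_\theta(y)-G_{\theta'}(y)|_2\lesssim n^{-5/2}.
$$

*Proof.* (i) Let $T:=A_\theta^{1/2}$. The measure $e^{-|v|_2^2/2}dN(0,C_\theta)$ is proportional to $N(0,A_\theta)$. Hence $\mu_{\theta,y}$ is the law of $Tz$, where $z$ has density proportional to $e^{-V}$ and
$$
\nabla V(z)=z-Tg(Tz),\qquad g(v):=y+v-(\Psi'(v_i))_{i\le n}.
$$
It follows that $c\,\mathrm{Id}\preceq\nabla^2V\preceq\mathrm{Id}$. The Cramér-Rao and Brascamp-Lieb inequalities give $\mathrm{Id}\preceq\operatorname{Cov}(z)\preceq c^{-1}\mathrm{Id}$, which proves the Hessian bounds.

We can therefore write $G_\theta(y)-G_\theta(y')=M(y-y')$, with $0\preceq M\preceq c^{-1}A_\theta\preceq c^{-1}\mathrm{Id}$. Then $M^2\preceq c^{-2}A_\theta$ and $|M_{ij}|\le c^{-1}\sigma_{\theta,i}\sigma_{\theta,j}$, which gives (A.12).

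(ii) Use primes for the objects attached to $\theta'$. The identity $A-A'=(\mathrm{Id}+C')^{-1}(C-C')(\mathrm{Id}+C)^{-1}$ gives the first two bounds. It also gives $\|T-T'\|_{\rm op}\le\|A-A'\|_{\rm op}^{1/2}\le n^{-3}$. The map $g$ is $1$-Lipschitz and $|g(0)|_2\le\sqrt n$, so
$$
|\nabla V(z)-\nabla V'(z)|_2\le n^{-3}(\sqrt n+2|z|_2).
$$
Strong convexity and integration by parts yield
$$
cE|z|_2^2\le E\langle z,\nabla V(z)-\nabla V(0)\rangle\le n+\sqrt n\,E|z|_2,
$$
whence $E|z|_2^2\lesssim n$. The transport and log-Sobolev inequalities for $c$-strongly log-concave laws [6] bound the quadratic Wasserstein distance between the laws of $z$ and $z'$ by
$$
c^{-1}\big(E|\nabla V(z)-\nabla V'(z)|_2^2\big)^{1/2}\lesssim n^{-5/2}.
$$
The bound on $|TEz-T'Ez'|_2$ follows. ∎

The next lemma passes from the $L^1$-distance to the design points by a leave-one-out stability argument; cf. [11].

**Lemma A.3.** *Suppose that $\Phi_n(w_0;r,B)\le\delta<1$. Generate the data under $w_0$, with label vector $Y$, and draw $\theta$ from the surrogate posterior. With probability at least $1-4\delta-o(1)$,*
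$$
|G_\theta(Y)-w_0|_1+|\sigma_\theta|_1\le\tfrac12n^{1-r}\log n .
$$
*The $o(1)$ term is uniform over $w_0$ in bounded subsets of $L^\infty$.*

*Proof.* Let $\Pi'$ be the prior conditioned on $\mathcal B:=\{\|p_w-p_{w_0}\|_1\le n^{-r},\ \|w\|_\infty\le B\}$. On $\mathcal B$, we have $\|w-w_0\|_1\lesssim n^{-r}$, and each Bernoulli likelihood factor lies in $[H(-B),1]$. Thus
$$
\Pi'(\cdot|D^{(n)})\le H(-B)^{-1}\,\Pi'(\cdot|D^{(n)}_{-i}),
$$
where $D^{(n)}_{-i}$ omits the $i$-th observation. Since $X_i$ is independent of $D^{(n)}_{-i}$,
$$
E_{w_0}\int|w(X_i)-w_0(X_i)|\,d\Pi'(w|D^{(n)})\lesssim n^{-r}.
$$

Put $\rho_n:=n^{1-r}\sqrt{\log n}$. By Markov's inequality, the set $\{v\in\mathbb R^n:|v|_\infty\le B,\ |v-w_0|_1\le\rho_n\}$ has expected posterior probability at least $1-\delta-o(1)$. Its surrogate posterior probability is no smaller, because the surrogate likelihood equals the true one on this set and is no larger elsewhere. Hence
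$$
\mu_{\theta,Y}(|v-w_0|_1\le\rho_n)\ge3/4
$$
with probability at least $1-4\delta-o(1)$.

Borell's lemma [9] implies that, under a log-concave law, the first and second moment norms of any seminorm are bounded by a universal multiple of its $3/4$-quantile. Applied to the $\ell^1$-norm of $v-w_0$, it gives $\int|v-w_0|_1d\mu_{\theta,Y}\lesssim\rho_n$, which bounds $|G_\theta(Y)-w_0|_1$. Applied to each coordinate, together with Lemma A.2(i), it gives
$$
\sigma_{\theta,i}\le\operatorname{Var}(v_i)^{1/2}\lesssim\int|v_i-w_0(X_i)|\,d\mu_{\theta,Y}.
$$
Summing over $i$ completes the proof. ∎

**Lemma A.4.** *Let $w_0\in B^\alpha_1$ with $\alpha>d$. Let $\mathcal V$ be the space of piecewise polynomials of a fixed maximal degree, at least $\lfloor\alpha\rfloor$, on $N$ congruent cubes, where $N\to\infty$ and $N\le n^{1/3}$. Let $\Gamma$ be the standard Gaussian measure on $\mathcal V$, and let $w^*\in\mathcal V$ minimize the Kullback-Leibler divergence from the true law. Then*
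$$
\|w^*-w_0\|_q\lesssim N^{1-1/q-\alpha/d},\qquad q\in\{1,2,\infty\}.
$$
*Moreover, if $\sqrt{N/n}\log n\le\delta_n=o(N^{-1/2})$, then with probability tending to one,*
$$
\ell_n(w^*)-\ell_n(w_0)\ge-(1+nN^{1-2\alpha/d})\log n,\qquad\int e^{\ell_n(w)-\ell_n(w^*)}d\Gamma(w)\ge e^{-CN\log n},
$$
$$
\sup\{\ell_n(w)-\ell_n(w^*):w\in\mathcal V,\ \|w-w^*\|_2\ge\delta_n\}\le-c'n\delta_n^2 .
$$

*Proof.* The space $B^\alpha_1$ embeds into the Sobolev-Slobodeckij space $W^\alpha_1$. The local approximation inequality of Birman and Solomjak [8, Section 3] then provides polynomials $P_Q$ whose errors $\rho_Q:=\sup_Q|w_0-P_Q|$ satisfy
$$
\sum_Q\rho_Q\lesssim N^{1-\alpha/d}.
$$

The minimization separates over the cubes. On a cube $Q$, the divergence is convex in $w$, and it is comparable to $\int_Q(w-w_0)^2$ when $\sup_Q|w-w_0|\le1$. By equivalence of norms on polynomials, it is larger on the sphere $\sup_Q|w-P_Q|=K\rho_Q$ than at $P_Q$, for a large constant $K$. (If $\rho_Q=0$, the minimizer is $P_Q$.) Hence $\sup_Q|w^*-w_0|\lesssim\rho_Q$, which gives the three approximation bounds.

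The mean and variance of $\ell_n(w^*)-\ell_n(w_0)$ are $O(n\|w^*-w_0\|_2^2)$. So the first likelihood bound follows from Chebyshev's inequality. For the second, the ball $\|w-w^*\|_2\le n^{-2}$ has $\Gamma$-mass at least $e^{-CN\log n}$, and $|\ell_n(w)-\ell_n(w^*)|\le n\|w-w^*\|_\infty\le1$ on it.

For the third bound, the score $Z(v):=\sum_i(Y_i-p_{w^*}(X_i))v(X_i)$ has mean zero for every $v\in\mathcal V$, by the definition of $w^*$. Expanding in an orthonormal basis gives $E\sup_{\|v\|_2\le1}Z(v)^2\lesssim nN$. Bernstein's inequality for the Gram matrix on each cube gives $\sum_iv(X_i)^2\gtrsim n\|v\|_2^2$ for all $v\in\mathcal V$, with probability tending to one.

If $\|w-w^*\|_2=\delta_n$, then $\|w-w^*\|_\infty\lesssim\delta_n\sqrt N\to0$. By Taylor's theorem, with probability tending to one and uniformly on this sphere,
$$
\ell_n(w)-\ell_n(w^*)\le\delta_n\sqrt{nN\log n}-2c'n\delta_n^2\le-c'n\delta_n^2 .
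$$
Concavity of $\ell_n$ extends the bound to the exterior of the sphere. ∎

## References

1. S. Agapiou, I. Castillo and P. Egels (2026). Leveraging tails for adaptation. arXiv:2606.20480.
2. S. Agapiou, M. Dashti and T. Helin (2021). Rates of contraction of posterior distributions based on $p$-exponential priors. *Bernoulli* 27.
3. S. Agapiou and A. Savva (2024). Adaptive inference over Besov spaces in the white noise model using $p$-exponential priors. *Bernoulli* 30.
4. S. Agapiou and S. Wang (2024). Laplace priors and spatial inhomogeneity in Bayesian inverse problems. *Bernoulli* 30.
5. J. Arbel, G. Gayraud and J. Rousseau (2013). Bayesian optimal adaptive estimation using a sieve prior. *Scand. J. Stat.* 40.
6. D. Bakry, I. Gentil and M. Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
7. E. J. Bedrick, R. Christensen and W. Johnson (1996). A new perspective on priors for generalized linear models. *J. Amer. Statist. Assoc.* 91.
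8. M. Š. Birman and M. Z. Solomjak (1967). Piecewise-polynomial approximations of functions of the classes $W^\alpha_p$. *Math. USSR-Sb.* 2.
9. C. Borell (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12.
10. S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
11. O. Bousquet and A. Elisseeff (2002). Stability and generalization. *J. Mach. Learn. Res.* 2.
12. E. Dolera, S. Favaro and M. Giordano (2024). On strong posterior contraction rates for Besov-Laplace priors in the white noise model. arXiv:2411.06981.
13. P. Dolmeta and M. Giordano (2025). Hierarchical Besov-Laplace priors for spatially inhomogeneous binary classification. arXiv:2511.21441.
14. D. L. Donoho and I. M. Johnstone (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* 26.
15. D. L. Donoho, R. C. Liu and B. MacGibbon (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* 18.
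16. S. Ghosal and A. van der Vaart (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.
17. M. Giordano (2023). Besov-Laplace priors in density estimation: optimal posterior contraction rates and adaptation. *Electron. J. Stat.* 17.
18. M. Giordano, K. Ray and J. Schmidt-Hieber (2022). On the inability of Gaussian process regression to optimally learn compositional functions. arXiv:2205.07764.
19. M. Hoffmann, J. Rousseau and J. Schmidt-Hieber (2015). On adaptive posterior concentration rates. *Ann. Statist.* 43.
20. M. Lassas, E. Saksman and S. Siltanen (2009). Discretization-invariant Bayesian inversion and Besov space priors. *Inverse Probl. Imaging* 3.
21. J. Lember and A. van der Vaart (2007). On universal Bayesian adaptation. *Statist. Decisions* 25.
22. R. Nickl and S. Wang (2024). On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. *J. Eur. Math. Soc.* 26.
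23. V. Ročková and J. Rousseau (2021). Ideal Bayesian spatial adaptation. arXiv:2105.12793.
24. J. Rousseau and B. Szabó (2017). Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. *Ann. Statist.* 45.
25. A. W. van der Vaart and J. H. van Zanten (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Ann. Statist.* 37.
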